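\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\run}{\operatorname{run}}

\begin{document}

\title{On the price of multiple robustness for the g-functional over many time points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Multiply robust estimators of the g-formula with $K$ treatment times need only one correct model, for treatment or for outcome, at each time. Their variance, however, can grow like $\kappa^K$, where $\kappa$ bounds the one-step inverse probability weights. We show that, at non-degenerate laws, every regular asymptotically linear estimator that tolerates one wrong outcome model at an unknown time must use the full product of weights. We then construct an irregular estimator that is protected under all $2^K$ patterns of misspecification. Its error is exponential only in the length of the longest stretch of times in which at least half of the outcome models are wrong. This guarantee assumes bounded outcomes at each visit, outcome models of finite metric entropy that apply whatever the earlier treatments were, a product condition on the nuisance errors, and a one-step coverage condition. Lower bounds in a sequentially randomized trial determine which errors can be attained simultaneously over the $2^K$ patterns, up to logarithms and powers of $K$. If in that trial each outcome model may be wrong independently with probability $q$, the required sample size is $K^{\max(2,\gamma)+o(1)}$ for $0<q<1/2$, where $\gamma=-2\log\kappa/\log\{4q(1-q)\}$, and $\kappa^{K+o(K)}$ for $q\geq 1/2$.
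\end{abstract}

\section{Introduction}

This paper asks how much data is needed to estimate a g-functional (Robins, 1986) in a multiply robust way when the number $K$ of treatment times is large.

At each time the analyst has a model for the treatment probability and a model for an iterated conditional expectation of the outcome, which we call the outcome model. The estimator of Bang and Robins (2005) was designed to be consistent when all the models of one kind are correct. Tchetgen Tchetgen (2009), Molina et al.\ (2017), Luedtke et al.\ (2017) and Rotnitzky, Robins and Babino (2017; henceforth RRB) obtained estimators that need only one correct model at each time. Call the set $S$ of times at which the outcome model may be wrong the \emph{pattern}. These estimators are protected under all $2^K$ patterns, provided the treatment models are correct on $S$.

They also involve a product of $K$ inverse probability weights. If each weight is at most $\kappa$, the variance can be of order $\kappa^K/n$, even when every model is correct. Thus the estimators can become useless at the very values of $K$ at which $2^K$ opportunities would matter most. An analyst who trusts all the outcome models can often avoid this cost, but loses all protection. We determine what lies between these two extremes.

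For regular estimators there is no intermediate option. Theorem 1 shows that, when the conditional outcome variances are bounded away from zero, a regular asymptotically linear estimator that tolerates one wrong outcome model at an unknown time must use the full product of weights. This is so even if the treatment probabilities are known.

Irregular estimators can do exponentially better. Our upper bounds hold for outcomes that are bounded at each visit and for outcome models that are imposed whatever the earlier treatments were. They assume positivity, a product condition on the nuisance errors and one-step coverage; these are (A1)--(A3) of Section 2. Our lower bounds are proved in a sequentially randomized trial that satisfies all of these conditions. The main findings are as follows.

\begin{enumerate}
\item One estimator, which is not told the pattern, is protected under all $2^K$ patterns and has error of order $(\kappa^{r}/n)^{1/2}$. Here $r$ is the length of the longest interval of times in which at least half of the outcome models are wrong (Theorem 2). We have suppressed powers of $K$, logarithms, the entropy of the models and the coverage constant. With $s\leq K/2$ wrong models the variance factor $\kappa^K$ becomes $\kappa^{2s}$, and the exponent $2s$ is optimal.

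\item Up to the same factors, small errors $d(S)/\sqrt n$ can be guaranteed simultaneously for all patterns if and only if
\[
d(S)+d(S')\ \gtrsim\ \kappa^{\run(S\cup S')/2}\quad\text{for all }S,S',
\]
where $\run(U)$ is the largest number of consecutive times in $U$ (Theorems 3 and 4). The same quantity governs the length of honest confidence intervals.

\item Suppose that in the trial each time belongs to the pattern independently with probability $q$. The required sample size is polynomial in $K$ if $0<q<1/2$ and exponential if $q\geq1/2$, and we find the exponent in both cases (Theorem 5). The transition is due entirely to not knowing which models are wrong.
\end{enumerate}

In reinforcement learning the growth of the weights is called the curse of horizon (Jiang and Li, 2016; Liu et al., 2018). Known remedies assume that the process is Markov at every time (Kallus and Uehara, 2020), that it mixes (Hu and Wager, 2023), or that the outcome model is correct throughout (Xie and Jiang, 2021; Jia et al., 2024). Closest in aim are Thomas and Brunskill (2016) and Su, Srinath and Krishnamurthy (2020), who let the data decide after how many steps to switch from weighting to a fitted outcome model. The guarantee of Su et al.\ is stated in terms of a bias bound that is monotone in the number of steps. We know of no earlier rates in $K$ for an unknown set of wrong outcome models.

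Several of our tools are borrowed. We calibrate weights as in Deville and S\"arndal (1992), and do so recursively as in Viviano and Bradic (2021) and Li and Jiang (2026). The coverage condition, and the comparison of two candidate functions on sets built from the pair, come from Xie and Jiang (2021). Majority rules are familiar from work on invalid instruments (Han, 2008; Kang et al., 2016). Our adaptation to the pattern is in the spirit of Lepski (1991). That linear procedures can be far from minimax over a union of convex sets was shown in the Gaussian model by Cai and Low (2004).

Section 2 gives the assumptions and Section 3 treats regular estimators. Section 4 constructs the new estimators and Section 5 contains the lower bounds. The longer proofs are in the Appendix.

\section{Assumptions and the target of inference}

We observe $n$ independent copies of $Z=(L_1,A_1,\ldots,L_K,A_K,L_{K+1})$, and $\Pn$ denotes the sample mean. Let $[K]=\{1,\ldots,K\}$ and $H_k=(\overline L_k,\overline A_{k-1})$. The conditional density of $A_k$ given $H_k$ is $h_k$, and that of $L_{k+1}$ given $(H_k,A_k)$ is $g_k$. A known regime assigns treatment with densities $h_k^*$. The target is
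\[
\theta=E_{gh^*}\Big(\sum_{k=1}^K R_k\Big),
\]
where $R_k$ is a known function of $H_{k+1}$ with values in $[0,1]$. A single end-of-study outcome is the case $R_1=\cdots=R_{K-1}=0$.

For a function $f$ of $(H_k,A_k)$ write $f^*(H_k)=\int f(H_k,a)h_k^*(a|H_k)\,d\mu_k(a)$, where $\mu_k$ is the dominating measure. The iterated conditional expectations are
\begin{equation}\label{ice}
\eta_{K+1}=0,\qquad \eta_k=E(R_k+\eta_{k+1}^*\mid H_k,A_k),\quad k=K,\ldots,0 .
\end{equation}
Here $R_0=0$ and $(H_0,A_0)$ is empty, so that $\eta_0=\theta$. We fix versions of all conditional laws. Put
\[
w_k=\frac{h_k^*(A_k|H_k)}{h_k(A_k|H_k)},\qquad I_k=1\{h_k^*(A_k|H_k)>0\},\qquad \xi_k=R_k+\eta^*_{k+1}-\eta_k .
\]

\textbf{(A1) Positivity.} For a known $\kappa>1$, $h_k^*\leq\kappa h_k$ for all $k\in[K]$.

Under (A1), $0\leq w_k\leq\kappa$ and $E(w_kf\mid H_k)=f^*$.

\subsection{Working models}

For $k\in[K]$ let $\mathcal F_k$ be a non-empty set of at most $N$ functions of $(H_k,A_k)$ with values in $[0,1]$. An infinite class is replaced by a net. Fix $\alpha\in(0,1/2)$ and a tolerance $\eps\in(0,1)$ with
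\begin{equation}\label{eps}
n\eps^2\geq\log\{12(K+1)^2N^3(n+1)/\alpha\}.
\end{equation}
The outcome model $\mathcal R_k$ consists of the functions $\tau+u$, where $u\in\mathcal F_k$ and $\tau$ is a multiple of $\eps$ in $[-2,K+1]$. We regard its elements as pairs $(\tau,u)$. Define $\mathcal R_0$ in the same way with $\mathcal F_0=\{0\}$, and set $\mathcal R_{K+1}=\mathcal F_{K+1}=\{0\}$ and $I_0=I_{K+1}=1$. Let
\[
\delta_k=\min_{f\in\mathcal R_k}\ \sup_{\{I_k=1\}}|\eta_k-f|,
\]
and let $f_k^\circ=\tau_k+u_k^\circ$ attain the minimum. We call time $k$ \emph{correct} if $\delta_k\leq\eps$. Times $0$ and $K+1$ are always correct.

Let $\widehat w_k$ be any estimate of $w_k$ computed from the $n$ values of $(H_k,A_k)$, and possibly from independent auxiliary data. Its error is $e_k=\{\Pn(\widehat w_k-w_k)^2\}^{1/2}$.

\textbf{(A2) Product condition.} With probability at least $1-\alpha$, $\min(e_k,1)\min(\delta_k,1)\leq\eps$ for all $k\in[K]$.

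This is the counterpart of requiring each of the $K$ products in the drift of RRB to be small. It holds if at each time either $\delta_k\leq\eps$ or $e_k\leq\eps$, the other error being arbitrary. It also holds if both errors are at most $\sqrt\eps$.

Let $\Phi_0=\{1\}$ and, for $k\in[K]$,
\[
\Phi_k=\big\{I_k1\{u-u'\geq s\}:\ u,u'\in\mathcal F_k,\ s\in\mathbb R\big\}.
\]

\textbf{(A3) One-step coverage.} For some $C\geq1$, not necessarily known, $E(\phi^*\mid H_{k-1},A_{k-1})\leq C\,E(\phi)$ almost surely, for all $k\in[K]$ and $\phi\in\Phi_k$.

For $S\subseteq[K]$, let $\mathcal M(S)$ be the set of laws that satisfy (A1)--(A3) and under which every time outside $S$ is correct.

\begin{description}
\item[Remark 1.] RRB model $\eta_k$ only on histories that could have arisen under $h^*$. We model it whenever the \emph{current} treatment is allowed by $h_k^*$. The two conventions agree for regimes that give every treatment positive probability. For other regimes ours is stronger, and it is what allows subjects who once left the regime to be informative later. Our results are therefore aimed at treatments that can be resumed, and not at monotone drop-out.

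\item[Remark 2.] Condition (A3) is a form of pushforward concentrability (Xie and Jiang, 2021). Suppose that $I_k$ and $\mathcal F_k$ depend on $(H_k,A_k)$ only through a summary $X_k$. Then (A3) holds if $X_k$ is discrete and each of its values has probability at least $1/C$. It also holds if the one-step conditional density of $X_k$ under the regime is at most $C$ times its observed marginal density. It will generally fail if $X_k$ retains a continuous baseline covariate. Under the weaker marginal form of coverage, exponentially many observations can be needed even when all outcome models are correct (Jia et al., 2024). We make no Markov assumption.
\end{description}

\subsection{Examples}

\textbf{Example 1.} \textit{Parametric working models.} Let each outcome model be an intercept plus a $[0,1]$-valued function that is uniformly Lipschitz in a bounded $d$-dimensional parameter. Logistic models with bounded covariates are of this kind. Taking $\mathcal F_k$ to be an $\eps/2$-net, we can choose $\eps$ of order $\{d\log(nK)/n\}^{1/2}$. A correctly specified outcome model gives $\delta_k\leq\eps$. A correctly specified regular parametric treatment model gives $e_k=O_p(n^{-1/2})$. So for fixed $K$ and large $n$, (A2) holds whenever one of the two models is correctly specified at each time.

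\textbf{Example 2.} \textit{The reference trial.} Each $A_k$ is Bernoulli$(1/\kappa)$ independently of the past, and the regime always treats. There is no $L_1$, and $L_{k+1}=R_k\in\{0,1\}$. Take $\widehat w_k=w_k=\kappa A_k$ and $\mathcal F_k=\{0\}$. Then (A1)--(A3) hold with $N=1$ and $C=\kappa$. Let $\mathcal M^0(S)\subseteq\mathcal M(S)$ consist of the laws of this trial under which $\eta_k(H_k,1)$ is constant for every $k\notin S$. In words, nothing carries over across time $k$, on net, in subjects treated from $k$ onward. If $S$ is empty, then $\theta=\sum_kE(R_k\mid A_k=1)$, and no products of weights are needed.

\section{Regular multiply robust estimation}

Fix a law $P$ and put $\sigma_k^2=E(\xi_k^2\mid H_k,A_k)$. Let $\mathcal N_k$ be the set of laws that share with $P$ all the treatment probabilities and all the functions $\eta_j$ with $j\in[K]\setminus\{k\}$.

\textbf{Theorem 1.} Suppose that (A1) holds and that $\sigma_1^2,\ldots,\sigma_K^2$ are bounded away from zero. Let an estimator of $\theta$ be asymptotically linear at $P$ with influence function $\chi$, and regular along the smooth paths through $P$ in each of $\mathcal N_1,\ldots,\mathcal N_K$. Then
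\[
E(\chi^2)\ \geq\ \sum_{k=1}^KE\{(w_1\cdots w_k)^2\sigma_k^2\}.
\]

Apart from the term $\operatorname{var}(\eta_1^*)$, the right-hand side is the nonparametric efficiency bound. In the reference trial with outcomes that are fair coins, it is at least $\kappa^K/4$.

The following observation shows why this bound need not describe the difficulty of the problem. In the reference trial, write $y_k$ for the constant value of $\eta_k(H_k,1)$ when $k\notin S$, and let $y_{K+1}=0$. If $k<j$ are both outside $S$, then
\[
y_k=E\Big(\sum_{i=k}^{j-1}w_k\cdots w_iR_i\Big)+y_j .
\]
Suppose that $S$ has one element. Then at least two of the three equations with $j=k+1,k+2,k+3$ are valid. Their median recovers $y_k$, and it involves at most three weights.

Three obstacles stand between this observation and a general method. The number of wrong models is unknown. The weights may be wrong at the times at which the outcome model is correct. Finally, an error that is multiplied by any constant greater than one at each backward step again grows exponentially.

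\section{Multiply robust estimation by majority}

\subsection{Calibrated weights over windows}

For $\ell\geq1$ let
\[
\omega(\ell)=\ell^2\kappa^{\ell/2},
\]
and for $\ell\geq0$ let $a_\ell=\kappa^{\ell/2}\eps$. Call $\ell$ \emph{short} if $12\,\omega(\ell)\eps\leq1$. The following algorithm attaches weights to the $n$ subjects for each possible start of a window.

\begin{description}
\item[Algorithm 1. \textit{(Calibration)}] For each $k\in\{0,\ldots,K\}$ and $\phi\in\Phi_k$, set $V_k=\phi$. For $i=k+1,\ldots,K$, as long as $i-k+1$ is short:
\begin{description}
\item[a)] Among the vectors $v\in[0,\kappa]^n$ that vanish where $I_i=0$ and satisfy
\begin{equation}\label{bal}
\big|\Pn\{V_{i-1}(vu-u^*)\}\big|\leq a_{i-k+1}\quad\text{for all }u\in\mathcal F_i\cup\{1\},
\end{equation}
choose the lexicographically first minimizer of $\Pn(V_{i-1}|v-\widehat w_i|)$. If there is no such vector, take $v=0$.
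\item[b)] Set $V_i=V_{i-1}v$.
\end{description}
\end{description}

The dependence of $V_i$ on $(k,\phi)$ is suppressed. Step (a) is a linear program, and $\Phi_k$ has at most $N^2(n+1)$ distinct restrictions to the sample.

Let $0\leq k<j\leq K+1$. We say that $f_k\in\mathcal R_k$ and $f_j=\tau+u\in\mathcal R_j$ are \emph{compatible} if $j-k$ is not short, or if
\begin{equation}\label{comp}
\Big|\Pn\Big\{\sum_{i=k}^{j-1}V_iR_i+V_{j-1}u^*+\phi\,(\tau-f_k)\Big\}\Big|\leq12\,\omega(j-k)\,\eps\quad\text{for all }\phi\in\Phi_k .
\end{equation}

\textbf{Lemma 1.} Under (A1) and (A2) there is an event $\Omega$, of probability at least $1-2\alpha$, on which $f_k^\circ$ and $f_j^\circ$ are compatible for every pair of correct times $k<j$.

For $k\in[K]$ and a function $D$ of $(H_k,A_k)$, define
\[
\beta_k(D)=\operatorname{ess\,sup}\big|E(D^*\mid H_{k-1},A_{k-1})\big| .
\]
Also put $\beta_0(D)=|D|$ and $\beta_{K+1}=0$.

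\textbf{Lemma 2.} Suppose also that (A3) holds and that $2C\eps\leq1$. On $\Omega$, whenever $j-k$ is short and $(f_k,f_j)$ and $(f_k',f_j')$ are two compatible pairs,
\[
\beta_k(f_k-f_k')\ \leq\ \beta_j(f_j-f_j')+54\,C\eps\,\omega(j-k).
\]

The coefficient of $\beta_j$ is exactly one, however poor the estimates $\widehat w_i$ are. Errors from successive windows therefore add up, and are not amplified.

\subsection{The majority estimator}

The next algorithm gives each candidate function a score. A candidate has a low score if, in every window beyond some small length, it is compatible with low-scoring candidates at a majority of the times.

\begin{description}
\item[Algorithm 2. \textit{(Backward majority)}] Set $\Lambda_{K+1}(0)=0$. For $k=K,\ldots,0$ and each $f\in\mathcal R_k$:
\begin{description}
\item[a)] For $k<j\leq K+1$, let $\lambda_j(f)$ be the minimum of $\Lambda_j$ over the elements of $\mathcal R_j$ compatible with $f$. The minimum over an empty set is $\infty$.
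\item[b)] For $1\leq m\leq K-k$, let $\overline\lambda_m(f)$ be the $(\lfloor m/2\rfloor+1)$th smallest of $\lambda_{k+1}(f),\ldots,\lambda_{k+m}(f)$. Let $\overline\lambda_{K+1-k}(f)=\lambda_{K+1}(f)$.
\item[c)] Set
\[
\Lambda_k(f)=\min_{1\leq r\leq K+1-k}\Big\{\omega(r)+\max_{r\leq m\leq K+1-k}\overline\lambda_m(f)\Big\}.
\]
\end{description}
Finally, let $\widehat\theta_{maj}$ minimize $\Lambda_0$ over $\mathcal R_0$.
\end{description}

The work is polynomial in $n$, $K$ and $N$, with no search over patterns. Note, however, that in Example 1 $N$ is exponential in the dimension $d$.

For a pattern $S$ define
\[
r_k(S)=1+\max\big\{0\leq m\leq K-k:\ |S\cap(k,k+m]|\geq m/2\big\},\qquad
\rho_{maj}(S)=\sum_{k=0}^K\omega\{r_k(S)\}.
\]

\textbf{Theorem 2.}
\begin{enumerate}
\item[(i)] Let $S$ be any pattern with $24\,C\rho_{maj}(S)\eps\leq1$. Under every law in $\mathcal M(S)$, with probability at least $1-2\alpha$,
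\[
|\widehat\theta_{maj}-\theta|\leq110\,C\rho_{maj}(S)\,\eps .
\]
\item[(ii)] If only (A1) and (A2) hold and $K+1$ is short, then $|\widehat\theta_{maj}-\theta|\leq25\,\omega(K+1)\eps$ with probability at least $1-2\alpha$.
\end{enumerate}

By part (ii), if coverage fails the estimator is still $2^K$ multiply robust, with the usual exponential factor $\kappa^{K/2}$. In Example 1 its rate in $n$ is $(\log n/n)^{1/2}$. We do not claim that it is asymptotically normal.

\textbf{Proof of Theorem 2.} Work on $\Omega$ and write $\rho=\rho_{maj}(S)$. We first show by reverse induction that
\begin{equation}\label{truthscore}
\Lambda_k(f_k^\circ)\leq\sum_{i=k}^K\omega\{r_i(S)\}\quad\text{for }k\notin S .
\end{equation}
Let $B=\sum_{i>k}\omega\{r_i(S)\}$. By Lemma 1 and the inductive hypothesis, $\lambda_j(f_k^\circ)\leq B$ for each $j>k$ outside $S$, including $j=K+1$. If $r_k(S)\leq m\leq K-k$, more than half of $(k,k+m]$ lies outside $S$. Hence $\overline\lambda_m(f_k^\circ)\leq B$ for all $m\geq r_k(S)$, which gives (\ref{truthscore}).

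We next show, again by reverse induction, that if $\Lambda_k(f)\leq\rho$ and $\Lambda_k(f')\leq\rho$, then
\begin{equation}\label{pairscore}
\beta_k(f-f')\leq54\,C\eps\{\Lambda_k(f)+\Lambda_k(f')\}.
\end{equation}
This is trivial for $k=K+1$. Otherwise let $r$ and $r'$ attain the minima in step (c), and let $m=\max(r,r')$. If $m\leq K-k$, any two strict majorities of $(k,k+m]$ intersect, so for some $j\in(k,k+m]$,
\[
\lambda_j(f)\leq\Lambda_k(f)-\omega(r),\qquad\lambda_j(f')\leq\Lambda_k(f')-\omega(r').
\]
If $m=K+1-k$, the same holds with $j=K+1$. Since $\omega(j-k)\leq\omega(m)\leq\rho$, the length $j-k$ is short. Apply Lemma 2 and the inductive hypothesis to the functions that attain $\lambda_j(f)$ and $\lambda_j(f')$. Because $\omega(m)\leq\omega(r)+\omega(r')$, this gives (\ref{pairscore}).

Now $\Lambda_0(\widehat\theta_{maj})\leq\Lambda_0(f_0^\circ)\leq\rho$ and $|f_0^\circ-\theta|\leq\eps$. So the error is at most $108\,C\rho\eps+\eps$, which proves (i).

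For (ii), note that (\ref{truthscore}) did not use (A3), and apply it with $S=[K]$. Both $f_0^\circ$ and $\widehat\theta_{maj}$ then have finite scores, so both are compatible with $0\in\mathcal R_{K+1}$. By (\ref{comp}) they differ by at most $24\,\omega(K+1)\eps$. \hfill$\square$

\subsection{Other allocations of error, and confidence intervals}

An analyst may care more about some patterns than about others. For $U\subseteq[K]$ let
\[
c(U)=\sum\omega(j-k),
\]
where the sum is over consecutive elements $k<j$ of $\{0,\ldots,K+1\}\setminus U$. Then
\begin{equation}\label{crun}
\kappa^{\run(U)/2}\ \leq\ c(U)\ \leq\ (K+1)^2\kappa^{\{\run(U)+1\}/2}.
\end{equation}
A \emph{price list} is a function $\rho$ from patterns to $(0,\infty]$ such that
\[
\rho(S)+\rho(S')\geq c(S\cup S')\quad\text{for all }S,S' .
\]
For example, $\rho_{maj}$ is a price list, because if two sets cover an interval then one of them contains at least half of it.

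A \emph{chain with pattern} $S$ is a choice of $f_k\in\mathcal R_k$ for each $k\in\{0,\ldots,K+1\}\setminus S$, such that any two are compatible. Its \emph{value} is $f_0$. Let $\widehat\theta_\rho$ be the value of a chain whose pattern has the least price, or $0$ if there is no chain. For a family $\mathcal S$ of patterns, let $J_{\mathcal S}$ be the smallest interval containing every point within $\eps$ of the value of a chain with pattern in $\mathcal S$.

\textbf{Theorem 3.} Under every law in $\mathcal M(S)$, the following hold with probability at least $1-2\alpha$.
\begin{enumerate}
\item[(i)] If $\rho$ is a price list and $24\,C\rho(S)\eps\leq1$, then $|\widehat\theta_\rho-\theta|\leq110\,C\rho(S)\eps$.
\item[(ii)] If $S\in\mathcal S$, then $\theta\in J_{\mathcal S}$. This part does not need (A3).
\item[(iii)] If $\overline c=\max_{S'\in\mathcal S}c(S\cup S')$ satisfies $12\,C\overline c\,\eps\leq1$, then $J_{\mathcal S}$ has length at most $110\,C\overline c\,\eps$.
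\end{enumerate}

\textbf{Proof of Theorem 3.} On $\Omega$, Lemma 1 shows that $(f_k^\circ)_{k\notin S}$ is a chain. Its value is within $\eps$ of $\theta$, which gives (ii). Take any chain whose pattern $S'$ satisfies $12\,C\eps\,c(S\cup S')\leq1$. The gaps between consecutive times outside $S\cup S'$ are short. Applying Lemma 2 to each gap shows that the value of this chain is within $54\,C\eps\,c(S\cup S')$ of $f_0^\circ$. This gives (iii). It also gives (i), because the selected pattern satisfies $c(S\cup S')\leq\rho(S)+\rho(S')\leq2\rho(S)$, and $2\rho(S)\geq c(S)\geq1$. \hfill$\square$

\section{Lower bounds and the price of robustness}

\subsection{Arbitrary patterns}

We say that an estimator \emph{has error $d$ on} $S$ if $P(|\widehat\theta-\theta|\leq d)\geq3/4$ for every $P\in\mathcal M^0(S)$.

\textbf{Theorem 4.} In the reference trial, let $m=\run(S\cup S')\geq1$ and
\[
\Delta=\tfrac14\min\{1,(\kappa^m/n)^{1/2}\}.
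\]
\begin{enumerate}
\item[(i)] If an estimator has error $d$ on $S$ and error $d'$ on $S'$, then $d+d'\geq\Delta$.
\item[(ii)] If an interval has coverage at least $1-\alpha$ on $\mathcal M^0(S)\cup\mathcal M^0(S')$, then under some law in $\mathcal M^0(S)$ its length is at least $\Delta$ with probability at least $1/2-2\alpha$.
\end{enumerate}

By (\ref{crun}), the inequality that defines a price list is therefore necessary as well as sufficient, up to a factor $(K+1)^2$, a logarithm and constants depending on $\kappa$. We record two consequences.

\textbf{Corollary 1.} If $|S|\leq s$, then
\[
\rho_{maj}(S)\leq\kappa^{1/2}\{K+1+(2s+1)^3\kappa^s\}.
\]
If $2\leq2s\leq K$, an estimator that has error $d$ on all patterns of size $s$ must have $d\geq\frac18\min(1,\kappa^s/\sqrt n)$.

\textbf{Proof.} Clearly $r_k(S)\leq2s+1$. Proceeding from the left, cover the times with $r_k(S)>1$ by disjoint intervals $[k,k+m)$ with $m\leq2|S\cap(k,k+m]|$. This shows that there are at most $2s$ such times, and gives the upper bound. For the lower bound apply Theorem 4 to $\{1,\ldots,s\}$ and $\{s+1,\ldots,2s\}$. \hfill$\square$

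Thus in the reference trial with at most one wrong model, $\widehat\theta_{maj}$ has error of order $K\{\log(nK)/n\}^{1/2}$, once this quantity is small. A regular asymptotically linear estimator has asymptotic standard deviation at least $\kappa^{K/2}/(2\sqrt n)$ at the fair-coin law. The improvement is not superefficiency at isolated laws, since it holds uniformly over the union model.

The second consequence counts the opportunities that a given variance can buy.

\textbf{Corollary 2.} Let $r\in[K]$. No estimator has error $d<\frac18\min\{1,(\kappa^r/n)^{1/2}\}$ on more than $2^{K-\lfloor K/r\rfloor}$ patterns. There is a price list that equals $(K+1)r^2\kappa^{r/2}$ on exactly that many patterns.

\textbf{Proof.} Take $\lfloor K/r\rfloor$ disjoint blocks of $r$ consecutive times. By Theorem 4, no two patterns on which the estimator has error $d$ are complementary within a block. So these patterns have at most $2^{r-1}$ distinct intersections with each block, which gives the count. For the price list, assign the stated value to the patterns that contain no multiple of $r$, and $\infty$ to the others. \hfill$\square$

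In particular, a common error bound on more than half of the $2^K$ patterns forces the full variance factor $\kappa^K$.

\subsection{Random patterns}

Fix $\kappa>1$ and $0<q<1$, and let each time belong to $S$ independently with probability $q$. Given $S$, the law is the least favourable one in $\mathcal M^0(S)$. Let $n^*(K,q)$ be the least $n$ for which some estimator has error $1/10$ on a set of patterns of probability at least $3/4$. The estimator may depend on $q$ but not on $S$. For $q<1/2$ put
\[
\gamma=\frac{2\log\kappa}{\log[1/\{4q(1-q)\}]}.
\]

\textbf{Theorem 5.} Let $K\to\infty$.
\begin{enumerate}
\item[(i)] If $q<1/2$, then $\rho_{maj}(S)^2\leq K^{\max(2,\gamma)+o(1)}$ with probability tending to one.
\item[(ii)] In the reference trial,
\[
n^*(K,q)=\begin{cases}K^{\max(2,\gamma)+o(1)},&0<q<1/2,\\[2pt] \kappa^{K+o(K)},&1/2\leq q<1.\end{cases}
\]
The estimator $\widehat\theta_{maj}$ attains these orders without knowing $q$.
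\end{enumerate}

Part (i) and Theorem 2 give a polynomial error bound for general working models under (A1)--(A3). For $\kappa=2$ the exponent in (ii) equals $2$ up to $q\approx0.146$, is about $4.8$ at $q=1/4$, and diverges as $q\uparrow1/2$.

An analyst who was told $S$ could use Theorem 3 with price $c(S)$ for $S$ and $\infty$ for all other patterns. Since $\run(S)=O_p(\log K)$, that analyst would need only polynomially many observations, for every $q<1$. The transition at $q=1/2$ is therefore the price of not knowing which models are wrong.

\section{References}

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} \textbf{61}, 962--972.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} \textbf{32}, 552--576.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics} \textbf{49}, 272--294.

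Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} \textbf{87}, 376--382.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Economics Letters} \textbf{101}, 285--287.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics} \textbf{51}. arXiv:2110.12343.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. \emph{International Conference on Machine Learning}.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{Journal of Machine Learning Research} \textbf{21}(167).

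Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{Journal of the American Statistical Association} \textbf{111}, 132--144.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications} \textbf{35}, 454--466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} \textbf{113}, 221--253.

Li, X. and Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. arXiv:1810.12429.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

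Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} \textbf{18}, 1269--1283.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. \emph{Biometrika} \textbf{104}, 561--581.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} \textbf{7}, 1393--1512.

Rotnitzky, A., Robins, J. M. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. arXiv:2002.07729.

Tchetgen Tchetgen, E. J. (2009). A commentary on G. Molenberghs's review of missing data methods. \emph{Drug Information Journal} \textbf{43}, 433--435.

Thomas, P. S. and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. \emph{International Conference on Machine Learning}.

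van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. \emph{International Conference on Machine Learning}. arXiv:2008.04990.

\section{Appendix}

\subsection{Proof of Theorem 1}

Fix $k\in[K]$ and a bounded function $u$ of $(H_k,A_k)$. Replace $g_k$ by $g_k(1+tu\xi_k/\sigma_k^2)$, which is a conditional density for small $|t|$. This changes $\eta_k$ to $\eta_k+tu$ and leaves $\eta_j$ unchanged for $j>k$.

If $k=1$, this path lies in $\mathcal N_1$. Its score is $u\xi_1/\sigma_1^2$, and the derivative of $\theta$ along it is $E(u^*)$.

If $k\geq2$, also replace $g_{k-1}$ by $g_{k-1}(1+b_t\xi_{k-1}/\sigma_{k-1}^2)$, where
\[
b_t=-\frac{t\,E(u^*\mid H_{k-1},A_{k-1})}{1+t\,E(u^*\xi_{k-1}\mid H_{k-1},A_{k-1})/\sigma_{k-1}^2}.
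\]
Substitution in (\ref{ice}) shows that $\eta_{k-1}$ is unchanged. Hence so are all earlier $\eta_j$, including $\theta$. The path lies in $\mathcal N_k$ and has the bounded score
\[
u\,\xi_k/\sigma_k^2-E(u^*\mid H_{k-1},A_{k-1})\,\xi_{k-1}/\sigma_{k-1}^2 .
\]

By Le Cam's third lemma (van der Vaart, 1998), regularity along a path implies that the covariance of $\chi$ with the score equals the derivative of $\theta$. Put $c_0=1$ and $c_k=E(\chi\xi_k\mid H_k,A_k)/\sigma_k^2$. In both cases we obtain
\[
E(c_ku)=E(c_{k-1}u^*)=E(c_{k-1}w_ku).
\]
As $u$ is arbitrary, $c_k=c_{k-1}w_k=w_1\cdots w_k$. The variables $c_k\xi_k$ are mutually orthogonal, and $E(\chi c_k\xi_k)=E(c_k^2\sigma_k^2)=E\{(c_k\xi_k)^2\}$. Bessel's inequality completes the proof. \hfill$\square$

\subsection{Proof of Lemma 1}

\textit{Construction of $\Omega$.} Condition throughout on the auxiliary data, if any. Fix $k$ and $\phi$, and let $i\geq k$ be such that $i-k+1$ is short. By (\ref{bal}) with $u=1$, we always have
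\begin{equation}\label{mass}
0\leq V_i\leq\kappa^{i-k},\qquad\Pn V_i\leq1+(i-k)a_{i-k+1}\leq2,\qquad\Pn V_i^2\leq2\kappa^{i-k}.
\end{equation}

For a given pair $u,u'\in\mathcal F_k$, the corresponding elements of $\Phi_k$ are indicators of upper level sets of the single variable $I_k(u-u'+2)$. Their restrictions to the sample can be listed by rank, in a list of length $n+1$ that depends only on the sample values of $(H_k,A_k)$. For each position in this list, the vector $V_i$ is a function of the sample values of $(H_i,A_i)$.

We use Hoeffding's inequality in the following form. Suppose that, given a $\sigma$-field that determines $V$, the $n$ values of $X$ are independent and centred, and each lies in an interval of length $b$. If $\Pn V^2\leq2\kappa^m$, then $|\Pn(VX)|>b\,a_m$ with probability at most $2e^{-n\eps^2}$.

Let $b_i$ be the length of the range of $R_i+\eta^*_{i+1}$, and let $z_i=\eta_i-f_i^\circ$. Conditioning on the sample values of $(H_i,A_i)$, we see that each of the following inequalities fails with probability at most $2e^{-n\eps^2}$:
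\begin{align}
|\Pn(V_i\xi_i)|&\leq b_i\,a_{i-k},\label{E1}\\
\big|\Pn[V_i\{u^*-E(u^*\mid H_i,A_i)\}]\big|&\leq a_{i-k},\qquad u\in\mathcal F_{i+1}.\label{E2}
\end{align}
For $i>k$, conditioning on the sample values of $H_i$ and using $\kappa a_{i-k-1}=a_{i-k+1}$, we see that the same is true of
\begin{align}
|\Pn\{V_{i-1}(w_iu-u^*)\}|&\leq a_{i-k+1},\qquad u\in\mathcal F_i\cup\{1\},\label{E3}\\
|\Pn\{V_{i-1}(w_iz_i-z_i^*)\}|&\leq2\delta_i\,a_{i-k+1}.\label{E4}
\end{align}
An empirical distribution function is uniformly within $\eps$ of the true one except with probability at most $2e^{-2n\eps^2}$ (Massart, 1990). Applying this to each $k$ and each pair $u,u'$ controls the failure of
\begin{equation}\label{E5}
|\Pn\phi-E\phi|\leq\eps\quad\text{for all }k\in[K],\ \phi\in\Phi_k .
\end{equation}
In all there are at most $6(K+1)^2N^3(n+1)$ events. By (\ref{eps}), (\ref{E1})--(\ref{E5}) hold simultaneously with probability at least $1-\alpha$. Let $\Omega$ be the intersection of this event with the event in (A2).

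On $\Omega$, (\ref{E3}) shows that the true weight $w_i$ is feasible in Algorithm 1. So the chosen $v$ satisfies (\ref{bal}). By its minimality, the Cauchy--Schwarz inequality and (\ref{mass}),
\begin{equation}\label{close}
\Pn(V_{i-1}|v-w_i|)\leq2\,\Pn(V_{i-1}|\widehat w_i-w_i|)\leq3\kappa^{(i-k)/2}e_i .
\end{equation}

\textit{Compatibility.} Let $k<j$ be correct times with $\ell=j-k$ short. Write $a=a_\ell$, so that $\eps\leq a\leq1/12$, and let $\zeta_i=\eta_i-\tau_j$. Rearranging terms gives
\begin{equation}\label{tele}
\sum_{i=k}^{j-1}V_iR_i+V_{j-1}\zeta_j^*-\phi\zeta_k=\sum_{i=k}^{j-1}V_i\xi_i+\sum_{i=k+1}^{j-1}(V_i\zeta_i-V_{i-1}\zeta_i^*).
\end{equation}
This telescoping is of the same kind as that behind Lemma 2 of RRB. Since $k$ and $j$ are correct, the sample mean of the left-hand side is within $3\eps$ of the sample mean in (\ref{comp}) for the pair $(f_k^\circ,f_j^\circ)$.

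We have $\zeta_j^*\in[-\eps,1+\eps]$. By (\ref{ice}), both $R_i+\zeta_{i+1}^*$ and $\zeta_i$ lie in $[-\eps,j-i+1+\eps]$ for $k\leq i<j$. Hence $b_i\leq\ell+2$. By (\ref{E1}), the first sum on the right of (\ref{tele}) has sample mean at most $\ell(\ell+2)a$ in absolute value.

Now let $k<i<j$, so that $\ell\geq2$ and $\zeta_i\in[-\eps,\ell+\eps]$. As $\tau_j+u\in\mathcal R_i$ for any $u\in\mathcal F_i$, we have $\delta_i\leq\ell+\eps$. Write
\[
\zeta_i=(\tau_i-\tau_j)+u_i^\circ+z_i ,
\]
which shows that $|\tau_i-\tau_j|\leq2\ell+2\eps$. By (\ref{bal}), the first two terms contribute at most $(|\tau_i-\tau_j|+1)a\leq3\ell a$ to $|\Pn(V_i\zeta_i-V_{i-1}\zeta_i^*)|$. For the third term there are two cases.
\begin{itemize}
\item If $\delta_i\leq\eps$, it contributes at most $4\eps$, by (\ref{mass}).
\item If $\delta_i>\eps$, then (A2) forces $e_i<1$ and $e_i\delta_i\leq\eps\max(1,\delta_i)\leq(\ell+1)\eps$. By (\ref{close}) and (\ref{E4}), the term contributes at most
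\[
3\kappa^{\ell/2}e_i\delta_i+2\delta_ia\leq5(\ell+1)a\leq8\ell a .
\]
\end{itemize}
In both cases we used that $v$ and $w_i$ vanish where $I_i=0$. Altogether, the left-hand side of (\ref{comp}) is at most
\[
\{3+\ell(\ell+2)+11\ell(\ell-1)\}a\ \leq\ 12\ell^2a=12\,\omega(\ell)\eps .
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Lemma 2}

Write $\ell=j-k$, $\omega=\omega(\ell)$, $D=f_k-f_k'$, $f_j=\tau+u$, $f_j'=\tau'+u'$ and $\beta=\beta_j(f_j-f_j')$. When the two versions of (\ref{comp}) are subtracted, the outcomes $R_i$ cancel. So for every $\phi\in\Phi_k$,
\[
\Pn(\phi D)\leq\Pn\{V_{j-1}(u-u')^*\}+(\tau-\tau')\Pn\phi+24\,\omega\eps .
\]
Let $b=\operatorname{ess\,sup}E\{(u-u')^*\mid H_{j-1},A_{j-1}\}$. Then $|b|\leq1$ and $b+\tau-\tau'\leq\beta$. By (\ref{E2}) and $V_{j-1}\geq0$, the first term on the right is at most $b\,\Pn V_{j-1}+2a_\ell$. By (\ref{bal}) with $u=1$, $|\Pn V_{j-1}-\Pn\phi|\leq(\ell-1)a_\ell$. Therefore
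\begin{equation}\label{level}
\Pn\{\phi(D-\beta)\}\leq24\,\omega\eps+(\ell+1)a_\ell\leq26\,\omega\eps\quad\text{for all }\phi\in\Phi_k .
\end{equation}
If $k=0$, this says that $D\leq\beta+26\,\omega\eps$.

If $k\geq1$, let $\phi_s=I_k1\{D\geq s\}$, which belongs to $\Phi_k$. Taking $\phi=\phi_\beta$ in (\ref{level}) gives
\[
\int_\beta^\infty\Pn\phi_s\,ds\leq26\,\omega\eps .
\]
The values of $D$ lie in a closed interval of length $2$. For $s$ above this interval, $\phi_s=0$. For $s$ inside it, $E\phi_s\leq\Pn\phi_s+\eps$ by (\ref{E5}). For $s$ below it, $\phi_s=I_k$. Since $I_k^*=1$, (A3) gives $EI_k\geq1/C\geq2\eps$, and so $E\phi_s\leq2\,\Pn\phi_s$ in that case. Hence $\int_\beta^\infty E\phi_s\,ds\leq54\,\omega\eps$. By (A3) and Fubini's theorem, almost surely
\[
E(D^*\mid H_{k-1},A_{k-1})-\beta\ \leq\ \int_\beta^\infty E(\phi_s^*\mid H_{k-1},A_{k-1})\,ds\ \leq\ 54\,C\omega\eps .
\]
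Exchanging the two pairs gives the same bounds for $-D$. \hfill$\square$

\subsection{Proof of Theorem 4}

We first describe laws that will also be used for Theorem 5. Let $B=\{k_1,\ldots,k_2\}$ be a block of consecutive times. Given small numbers $v_{k_1},\ldots,v_{k_2}$, put $v_{k_2+1}=0$ and let
\begin{equation}\label{block}
P(R_i=1\mid H_i,A_i)=\tfrac12+(v_i-v_{i+1})\prod_{l=k_1}^iA_l,\qquad i\in B .
\end{equation}
The other outcomes are fair coins. Summing over $i\geq k$ gives
\[
\eta_k(H_k,1)=\text{constant}+v_k\prod_{l=k_1}^{k-1}A_l,\qquad k\in B,
\]
and $\eta_k(H_k,1)$ is constant for $k\notin B$. So $\theta=K/2+v_{k_1}$, and the law is in $\mathcal M^0(S)$ if $v_k=0$ for all $k\in B\setminus S$ with $k>k_1$. The construction can be applied to several disjoint blocks at once, and their contributions to $\theta$ then add.

Now let $B\subseteq S\cup S'$ have $m$ elements. Define $P$ by $v_k=\Delta1\{k\in S\}$, and $P'$ by $v_k'=v_k-\Delta$, for $k\in B$. Then $P\in\mathcal M^0(S)$. Also $P'\in\mathcal M^0(S')$, because $v_k'\neq0$ only on $B\setminus S\subseteq S'$. The two values of $\theta$ differ by $\Delta$.

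The differences $v_i-v_{i+1}$ agree under $P$ and $P'$ for $i<k_2$. So the laws differ only in the conditional law of $R_{k_2}$ for subjects treated throughout $B$, an event of probability $\kappa^{-m}$. There the two success probabilities lie in $[1/4,3/4]$ and differ by $\Delta$. The Kullback--Leibler divergence between the laws of the two samples is thus at most $(16/3)n\kappa^{-m}\Delta^2\leq1/3$. By Pinsker's inequality their total variation distance is less than $1/2$.

If $d+d'<\Delta$, the two events on which the estimator succeeds are disjoint, and each has probability at least $3/4$ under its own law. This is impossible, which proves (i). For (ii), under $P$ the interval contains both values of $\theta$ with probability at least $1-\alpha-(\alpha+1/2)$. \hfill$\square$

\subsection{Proof of Theorem 5}

For $q<1/2$ let $z=\{4q(1-q)\}^{1/2}<1$, so that $\gamma=\log\kappa/\log(1/z)$.

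\textit{Upper bounds.} A subset containing at least half of $m$ given times has probability at most $\{q(1-q)\}^{m/2}$. Hence $\Pr\{r_k(S)=m+1\}\leq z^m$. Let $m_0=\lceil(\log K+\log\log K)/\log(1/z)\rceil$. The probability that some $r_k(S)$ exceeds $m_0+1$ is at most $(K+1)z^{m_0}/(1-z)$, which tends to zero. Moreover,
\begin{align*}
E\sum_{k=0}^K\omega\{r_k(S)\}1\{r_k(S)\leq m_0+1\}
&\leq(K+1)\kappa^{1/2}(m_0+1)^3\max\{1,(z\kappa^{1/2})^{m_0}\}\\
&=K^{\max(1,\gamma/2)+o(1)} .
\end{align*}
Markov's inequality gives (i).

In the reference trial take $\alpha=1/8$ and equality in (\ref{eps}). By Theorem 2, $\widehat\theta_{maj}$ has error $1/10$ on $S$ whenever $1100\,\kappa\rho_{maj}(S)\eps\leq1$. The upper bounds in (ii) now follow from (i) and from $\rho_{maj}(S)\leq(K+1)^3\kappa^{(K+1)/2}$.

For the lower bounds, suppose that an estimator based on $n$ observations has error $1/10$ on a family $\mathcal S$ of probability at least $3/4$. By Theorem 4,
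\begin{equation}\label{need}
n>\kappa^{\run(S\cup S')}\quad\text{for all }S,S'\in\mathcal S\text{ that are not both empty.}
\end{equation}

\textit{The case $q\geq1/2$.} Let $U_1,\ldots,U_K$ be independent uniform variables, and let $S=\{k:U_k\leq q\}$ and $S'=\{k:U_k\geq1-q\}$. Both sets have the required distribution, and their union is $[K]$. With probability at least $1/2$ both belong to $\mathcal S$. So $n>\kappa^K$.

\textit{The exponent $\gamma$.} Let $q<1/2$, and let $m$ be the largest even integer not exceeding $(\log K-3\log\log K)/\log(1/z)$. Take $\lfloor K/m\rfloor$ disjoint blocks of $m$ consecutive times. Form $S'$ by complementing $S$ within each block in which $S$ has exactly $m/2$ elements. This map is an involution that preserves cardinality, so $S'$ has the same distribution as $S$.

Each block is complemented with probability $\binom{m}{m/2}\{q(1-q)\}^{m/2}\geq z^m/(m+1)$, independently of the other blocks. Since $\lfloor K/m\rfloor z^m/(m+1)\to\infty$, some block is complemented with probability tending to one. For large $K$ there are therefore $S,S'\in\mathcal S$ whose union contains a block. By (\ref{need}), $n>\kappa^m=K^{\gamma+o(1)}$.

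\textit{The exponent $2$.} We may assume that $n\leq K^2$. We use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999); see Carpentier et al.\ (2021) for this method in a contaminated location model. Let
\[
L=\Big\lceil\frac{4\log K}{\log\kappa}\Big\rceil,\quad W=\Big\lfloor\frac KL\Big\rfloor,\quad M=\lceil\log K\rceil,\quad b=\frac1{4\sqrt{nL}},\quad\Delta=\frac{qb}{M^2}.
\]

By Markov's inequality for polynomials, a polynomial $p$ of degree at most $M$ satisfies $\sup|p'|\leq(M^2/b)\sup|p|$, both suprema being over $[-b,b]$. So the functional $p\mapsto(1-q)\{p(-\Delta)-p(0)\}$ has norm at most $q$ on these polynomials. By the Hahn--Banach and Riesz theorems it is represented by a signed measure $\nu$ on $[-b,b]$ of total variation at most $q$. Taking $p=1$ shows that $\nu^+$ and $\nu^-$ have equal mass. Add the same atom at $0$ to each so that its mass is $q$, and call the results $qQ_0$ and $qQ_1$. Then, for every $p$ of degree at most $M$,
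\begin{equation}\label{match}
(1-q)p(0)+q\int p\,dQ_0=(1-q)p(-\Delta)+q\int p\,dQ_1 .
\end{equation}

For $\iota\in\{0,1\}$ define a prior as follows. Draw $S$, and take $W$ disjoint blocks of $L$ consecutive times. In each block, with its times relabelled $1,\ldots,L$, set $x_1=0$. For $2\leq i\leq L$, set $x_i=-\iota\Delta$ if the time is outside $S$, and otherwise draw $x_i$ independently from $Q_\iota$. Use (\ref{block}) with $v_i=x_i+\iota\Delta$. All the probabilities are valid because $2b\leq1/2$. The resulting law lies in $\mathcal M^0(S)$ and has
\[
\theta=K/2+\iota W\Delta .
\]
After averaging over $S$ the $x_i$ are independent, and by (\ref{match}) their first $M$ moments do not depend on $\iota$.

The treatments have the same law under both priors. With probability at least $1-nW\kappa^{-L}\geq1-1/K$, no subject is treated throughout any block. Condition on treatments with this property. Under each mixture the blocks are then independent. Given the $x_i$, the density of the outcomes in one block, relative to fair coins, is
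\[
\prod_t\{1+2(x_{i(t)}-x_{i(t)+1})s_t\}.
\]
Here $t$ runs over the at most $nL$ pairs of a subject and a time $i(t)<L$ such that the subject was treated at times $1,\ldots,i(t)$ of the block. The sign $s_t$ is twice the corresponding outcome minus one.

Expand this product in the orthonormal system $\prod_{t\in T}s_t$. The coefficient of a set $T$ is a polynomial in the $x_i$ of degree at most $|T|$, and is bounded by $(4b)^{|T|}$. Its two prior means agree if $|T|\leq M$. So the squared $L_2$ distance between the two mixture densities is at most
\[
4\sum_{m>M}\frac{(16b^2nL)^m}{m!}=4\sum_{m>M}\frac1{m!}\leq\frac4{M!}.
\]
Summing over blocks, the total variation distance between the two mixture laws of the whole sample is at most $1/K+W/\sqrt{M!}$, which tends to zero.

Under each mixture the estimator is within $1/10$ of $\theta$ with probability at least $(3/4)^2=9/16$. If $W\Delta>1/5$, these two events are disjoint, and the total variation distance is at least $1/8$. Hence $W\Delta\leq1/5$ for large $K$. That is,
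\[
n\ \geq\ \frac{25\,q^2W^2}{16\,M^4L}=K^{2-o(1)} .
\]
This completes the proof. \hfill$\square$

\end{document}
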